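# Short Proofs of Weight Invariance in Rectified MLPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equivalent kernel of an infinitely wide layer depends very little on the distribution of its weights. Tsuchida, Roosta-Khorasani and Gallagher proved an exact form of this statement for rotationally-invariant weights and an asymptotic form for IID weights. We give short, self-contained proofs of both. The exact form follows from a sign identity that turns a product of two rectifiers into a single rectifier. The asymptotic form follows from Lindeberg's swapping argument in the plane and one approximation from below. We quote no central limit theorem and no theorem on weak convergence, and the weights need neither a density nor a third moment.

## 1. Introduction

Training a neural network usually starts from random weights, and it is natural to ask how much their distribution matters. For wide layers this is a question about a kernel (Neal, 1994). That kernel has been computed for Gaussian weights and several activations (Williams, 1997), including the Rectified Linear Unit (ReLU) (Cho & Saul, 2009).

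Tsuchida et al. (2018a), henceforth TRG, removed the Gaussian assumption in two ways. For ReLU and Leaky ReLU (LReLU) activations, all rotationally-invariant weights of a given variance have the same kernel (their Propositions 1 and 4). For any almost everywhere continuous activation, IID weights behave like Gaussian weights as the input dimension grows (their Theorem 6).

Either statement may be regarded as their main theorem, so we prove both, as Proposition 1 and Theorem 3. Our hypotheses are weaker than theirs in each case. The tools are polar coordinates, Taylor's theorem, mollification and dominated convergence.

## 2. Preliminaries

Let $\mathbf W=(W_1,\dots,W_m)^T$ be the random weight vector of a neuron with zero bias and activation $\sigma$. An infinitely wide layer of such neurons has the equivalent kernel
$$k(\mathbf x,\mathbf y)=\mathbb E\big[\sigma(\mathbf W\cdot\mathbf x)\,\sigma(\mathbf W\cdot\mathbf y)\big].\tag{1}$$
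Throughout, the inputs are nonzero, $\theta_0\in[0,\pi]$ is the angle between them, $v=\mathbb E[W_1^2]\in(0,\infty)$, and all functions are Borel. For $a\in[0,1)$ we write $\sigma_a(z)=\max(z,az)$ for the LReLU, so $\sigma_0$ is the ReLU.

For rotationally-invariant weights, TRG show that (1) satisfies a distributional differential equation, identify its forcing term, and solve it. A shorter route is implicit in the planar reduction of Cho & Saul (2009): integrate in polar coordinates over the wedge where both rectifiers are active. The LReLU kernel is then found by expanding it in ReLU kernels (see, e.g., Hoedt & Klambauer, 2023). We keep the polar coordinates, but one identity replaces the wedge and the expansion. We have not seen this derivation elsewhere. For the ReLU, the resulting formula (3) is an integrated form of the known derivative $\frac12+\frac1\pi\arcsin\rho$ of the normalized kernel (Daniely et al., 2016).

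For IID weights, TRG construct an orthonormal frame and invoke the multivariate Berry–Esseen theorem, treating collinear inputs separately. They then apply the continuous mapping theorem and study uniform integrability for each class of activations. Tsuchida et al. (2018b) shortened the last step for the ReLU by using a quadratic majorant with constant mean, an idea that we borrow. The shortest route we know through existing results uses four theorems: Lindeberg–Feller, Cramér–Wold, continuous mapping, and generalized dominated convergence.

Our proof has two steps. The first is the swapping argument of Lindeberg (1922). Trotter (1959) and Chin (2021) give elementary accounts of it, and Hanin (2021) applies it to wide networks. Swapping in the plane makes Cramér–Wold unnecessary, and since the weights share one law there is no Lindeberg condition to check. The second step combines approximation from below, as in the portmanteau theorem (Billingsley, 1995), with the device of adding and subtracting from a majorant (Pratt, 1960). It handles discontinuity and unboundedness at once. These ideas are classical. The simplification lies in arranging them so that none of the four theorems is needed.

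## 3. Equivalent Kernels for Non-Gaussian Weights

### 3.1. Exact Kernels under Rotational Invariance

Put $b=2a/(1+a^2)\in[0,1)$. For all real $s$ and $t$,
$$\sigma_a(s)\sigma_a(t)+\sigma_a(-s)\sigma_a(-t)=(1+a^2)\,\sigma_b(st).\tag{2}$$
Indeed, both sides equal $(1+a^2)st$ if $st\ge0$, and both equal $2ast$ otherwise. For symmetric weights, the kernel therefore depends only on the law of the scalar $(\mathbf W\cdot\mathbf x)(\mathbf W\cdot\mathbf y)$.

**Proposition 1.** *Suppose that $R\mathbf W$ has the same law as $\mathbf W$ for every orthogonal matrix $R$, and that $\sigma=\sigma_a$. With $\Psi$ uniform on $[0,\pi]$,*
$$k(\mathbf x,\mathbf y)=\frac{1+a^2}{2}\,v\,\|\mathbf x\|\|\mathbf y\|\;\mathbb E\,\sigma_b(\cos\theta_0-\cos\Psi).\tag{3}$$
*Explicitly,*
$$k(\mathbf x,\mathbf y)=v\,\|\mathbf x\|\|\mathbf y\|\Big[a\cos\theta_0+\frac{(1-a)^2}{2\pi}\big(\sin\theta_0+(\pi-\theta_0)\cos\theta_0\big)\Big].\tag{4}$$

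*Proof.* By homogeneity, take $\|\mathbf x\|=\|\mathbf y\|=1$. For $m\ge2$, project $\mathbf W$ onto a plane containing the inputs. Let $(r,\phi)$ be the polar coordinates of the projection, with $\mathbf x$ at angle $0$ and $\mathbf y$ at angle $\theta_0$. Then $\mathbb E[r^2]=2v$ and
$$(\mathbf W\cdot\mathbf x)(\mathbf W\cdot\mathbf y)=r^2\cos\phi\cos(\phi-\theta_0)=\frac{r^2}{2}\big(\cos\theta_0+\cos(2\phi-\theta_0)\big).$$
Rotating the plane through an independent uniform angle preserves the law of $\mathbf W$, so we may take $\phi$ uniform and independent of $r$. Then $\cos(2\phi-\theta_0)$ has the law of $-\cos\Psi$. Since $-\mathbf W$ has the law of $\mathbf W$, taking expectations in (2) with $s=\mathbf W\cdot\mathbf x$ and $t=\mathbf W\cdot\mathbf y$ gives (3).

Formula (4) follows from $\sigma_b(z)=bz+(1-b)\sigma_0(z)$, $\mathbb E\cos\Psi=0$ and
$$\int_{\theta_0}^{\pi}(\cos\theta_0-\cos\psi)\,d\psi=\sin\theta_0+(\pi-\theta_0)\cos\theta_0.$$
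If $m=1$, then $st=\pm W_1^2$, and (2) gives the claimed values $(1+a^2)v/2$ and $-av$ directly. ∎

Formula (4) is Proposition 4 of TRG. The case $a=0$, the Arc-Cosine Kernel, is their Proposition 1.

### 3.2. Limiting Kernels for IID Weights

We now let the input dimension grow. The only requirement is that no coordinate retain a fixed share of the norm of an input.

**Hypothesis 2.** *The inputs $\mathbf x^{(m)},\mathbf y^{(m)}\in\mathbb R^m$, $m\ge2$, have norms $\|\mathbf x\|,\|\mathbf y\|$ and angle $\theta_0$ that do not depend on $m$. Moreover, $\max_i|x_i^{(m)}|\to0$ and $\max_i|y_i^{(m)}|\to0$.*

Hypothesis 5 of TRG is stronger: it requires these maxima to be $o(m^{-1/4})$.

**Theorem 3.** *Let $W_1,W_2,\dots$ be IID with mean $0$ and variance $v$, let $\sigma$ be continuous almost everywhere, and assume Hypothesis 2. Put*
$$\mathbf Z^{(m)}=\Big(\sum_{i=1}^m W_ix_i^{(m)},\ \sum_{i=1}^m W_iy_i^{(m)}\Big)^T,\qquad \Sigma=v\begin{bmatrix}\|\mathbf x\|^2&\|\mathbf x\|\|\mathbf y\|\cos\theta_0\\ \|\mathbf x\|\|\mathbf y\|\cos\theta_0&\|\mathbf y\|^2\end{bmatrix},$$
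*and let $\mathbf Z\sim N(\mathbf 0,\Sigma)$. Then every $\mathbf Z^{(m)}$ has mean $\mathbf 0$ and covariance $\Sigma$, and the following hold as $m\to\infty$.*

*(i) $\sigma(Z_1^{(m)})\sigma(Z_2^{(m)})$ converges in distribution to $\sigma(Z_1)\sigma(Z_2)$.*

*(ii) If $|\sigma(z)|\le M(1+|z|)$ for some constant $M$, then $k(\mathbf x^{(m)},\mathbf y^{(m)})\to\mathbb E[\sigma(Z_1)\sigma(Z_2)]$.*

*Proof.* The mean and covariance follow from $\mathbb E[W_i]=0$ and $\mathbb E[W_iW_j]=v\delta_{ij}$. Both limits are cases of one statement, which is proved in Appendix A.

> **Proposition 4.** *In the setting of Theorem 3, let $F:\mathbb R^2\to\mathbb R$ be almost surely continuous at $\mathbf Z$, with $|F(\mathbf z)|\le C(1+\|\mathbf z\|^2)$ for some constant $C$. Then $\mathbb E F(\mathbf Z^{(m)})\to\mathbb E F(\mathbf Z)$.*

Each of $Z_1$ and $Z_2$ has a density, even when $\Sigma$ is singular, so $\sigma$ is almost surely continuous at both. For (i), take $F(\mathbf z)=g(\sigma(z_1)\sigma(z_2))$ with $g$ an arbitrary bounded continuous function. For (ii), take $F(\mathbf z)=\sigma(z_1)\sigma(z_2)$ and $C=2M^2$. ∎

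Part (i) and the statement about moments contain Theorem 6 of TRG. Part (ii) contains their Corollary 7 and their four supplementary corollaries, which concern sublinear, bounded, LReLU and ELU activations. To identify the limit, note that for $N(0,v)$ weights every $\mathbf Z^{(m)}$ has exactly the law of $\mathbf Z$. The limit is therefore the kernel of a Gaussian layer in any dimension $m\ge2$, which for $\sigma_a$ is (4).

## 4. Verification on Examples

Orthogonal inputs allow an exact check. Take the first two standard basis vectors as inputs, so that IID weights give $k=(\mathbb E\,\sigma_a(W_1))^2$. For Gaussian weights this is $(1-a)^2v/(2\pi)$, in agreement with (4) at $\theta_0=\pi/2$.

For the same inputs, ReLU activations and weights uniform on $[-1,1]$, the kernel is $1/16$ in every dimension, whereas (4) gives $1/(6\pi)$. Thus the condition on the maxima in Hypothesis 2 cannot be deleted.

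## 5. Implications for Deep Networks

By (3), an infinitely wide rectified layer maps the cosine similarity $\rho$ of two signals to
$$T(\rho)=\mathbb E\,\sigma_b(\rho-\cos\Psi).$$
The normalized kernel is thus itself a rectifier, averaged over a random shift. This makes the known degeneracy of deep kernels (Daniely et al., 2016; TRG, Corollary 8) easy to see.

**Corollary 5.** *For every $\rho_0\in[-1,1]$, the iterates $\rho_{j+1}=T(\rho_j)$ converge to $1$.*

*Proof.* The map $T$ is continuous and nondecreasing, and $T(1)=1$. Since $\sigma_b(z)-z=(1-b)\sigma_0(-z)$,
$$T(\rho)-\rho=(1-b)\,\mathbb E\,\sigma_0(\cos\Psi-\rho)>0\qquad\text{for }\rho<1.$$
The iterates are therefore nondecreasing and bounded by $1$. Their limit is a fixed point, so it equals $1$. ∎

TRG appeal here to Banach's fixed point theorem. That theorem does not apply directly, because $T$ has slope $1$ at $\rho=1$.

## 6. Conclusion

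Both invariance results have short elementary proofs. Under rotational invariance, the sign identity reduces the kernel to the average of one rectifier over one angle. For IID weights, a single convergence statement in the plane gives the limit law and the limiting kernels together, assuming only two moments.

## A. Proof of Proposition 4

**Step 1: smooth functions.** Let $f:\mathbb R^2\to\mathbb R$ be smooth with compact support. Its second and third derivatives are bounded, so Taylor's theorem gives a constant $C_f$ such that, for all $\mathbf z$ and $\mathbf h$,
$$\Big|f(\mathbf z+\mathbf h)-f(\mathbf z)-\nabla f(\mathbf z)\cdot\mathbf h-\tfrac12\mathbf h^T\nabla^2f(\mathbf z)\mathbf h\Big|\le C_f\|\mathbf h\|^2\min(1,\|\mathbf h\|).\tag{5}$$
Put $\mathbf c_i=(x_i^{(m)},y_i^{(m)})^T$. Then $\sum_i\|\mathbf c_i\|^2=\|\mathbf x\|^2+\|\mathbf y\|^2$, and $\varepsilon_m=\max_i\|\mathbf c_i\|$ tends to $0$.

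Let $G_1,G_2,\dots$ be IID $N(0,v)$ and independent of the weights. We have $\mathbf Z^{(m)}=\sum_iW_i\mathbf c_i$, while $\sum_iG_i\mathbf c_i$ has the law of $\mathbf Z$. With $\mathbf S_i=\sum_{j<i}W_j\mathbf c_j+\sum_{j>i}G_j\mathbf c_j$, telescoping gives
$$\mathbb Ef(\mathbf Z^{(m)})-\mathbb Ef(\mathbf Z)=\sum_{i=1}^m\mathbb E\big[f(\mathbf S_i+W_i\mathbf c_i)-f(\mathbf S_i+G_i\mathbf c_i)\big].$$
Expand both terms about $\mathbf S_i$. The Taylor polynomials have equal expectations, because $W_i$ and $G_i$ are independent of $\mathbf S_i$ and share their first two moments. Hence, by (5),
$$\big|\mathbb Ef(\mathbf Z^{(m)})-\mathbb Ef(\mathbf Z)\big|\le C_f\big(\|\mathbf x\|^2+\|\mathbf y\|^2\big)\,\mathbb E\big[W_1^2\min(1,\varepsilon_m|W_1|)+G_1^2\min(1,\varepsilon_m|G_1|)\big].$$
The right side tends to $0$ by dominated convergence.

**Step 2: approximation from below.** Put $Q(\mathbf z)=C(1+\|\mathbf z\|^2)$, and let $H$ be either of the functions $Q\pm F$, so that $0\le H\le2Q$. Define
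$$h_n(\mathbf z)=\mathbf 1_{\{\|\mathbf z\|\le n\}}\inf_{\|\mathbf u-\mathbf z\|<1/n}H(\mathbf u).$$
This function is bounded, and it is Borel because the infimum is upper semicontinuous in $\mathbf z$. Let $f_n$ be its convolution with a smooth probability density supported in $\{\|\mathbf u\|<1/n\}$.

Then $f_n$ is smooth with compact support, and $0\le f_n\le H$. Also $f_n(\mathbf z)\ge\inf_{\|\mathbf u-\mathbf z\|<2/n}H(\mathbf u)$ once $n\ge\|\mathbf z\|+1$, so $f_n\to H$ wherever $H$ is continuous. By Step 1 and dominated convergence,
$$\liminf_{m\to\infty}\mathbb EH(\mathbf Z^{(m)})\ \ge\ \lim_{m\to\infty}\mathbb Ef_n(\mathbf Z^{(m)})=\mathbb Ef_n(\mathbf Z)\ \xrightarrow[n\to\infty]{}\ \mathbb EH(\mathbf Z).$$
Now $\mathbb EQ(\mathbf Z^{(m)})=C(1+\operatorname{tr}\Sigma)=\mathbb EQ(\mathbf Z)$ for every $m$. Subtracting this constant leaves
$$\liminf_{m\to\infty}\mathbb E\big[\pm F(\mathbf Z^{(m)})\big]\ge\mathbb E\big[\pm F(\mathbf Z)\big]$$
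for both signs, which is the claim. ∎
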